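\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spa}{span}

\title{\LARGE \bf An elementary proof of the pervasive damping theorem for linear mass-spring-damper systems on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of van der Schaft and Maschke states that all trajectories of a linear mass-spring-damper system on a finite connected graph converge to an equilibrium if and only if the damping is pervasive. We give a short, self-contained proof of both implications. The energy balance makes the velocities across the dampers square integrable, and a single recursion passes this property on to the rest of the network. Neither an invariance principle nor eigenvalues are used. When the damping is not pervasive, the same argument determines which initial states still lead to convergence.
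\end{abstract}

\section{Introduction}

In a mechanical network energy is often dissipated in only a few places. Whether this suffices to suppress all oscillations depends on how the springs transmit the action of the dampers. For linear mass-spring-damper systems on a finite connected graph the answer is the stability theorem of van der Schaft and Maschke \cite[Theorem 4.4]{SM}. Every initial state determines one equilibrium through the conservation laws, and all trajectories converge to their equilibria precisely when an invariant subspace condition, called \textit{pervasive damping}, holds.

There are two usual ways of proving such a result. The first applies \textit{LaSalle's invariance principle} and then computes the largest invariant set without dissipation. This is the proof in \cite{SM}, which treats the sufficiency of the condition. Both implications are worked out along these lines in \cite{K1,K2} for a related model with damping at the vertices. The second way is \textit{modal}: one locates the eigenvalues of the system and appeals to the spectral criterion for stability. For the classical eigenvector and rank tests see e.g.\ \cite{Moran,WS,BB}, and for a recent eigenvalue argument \cite[Theorem 4.3]{GS}. Either way, the convergence itself is supplied by a general theorem.

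In this paper we show that no such theorem is needed. The time derivative of a solution is again a solution, so whatever is square integrable along \textit{all} solutions has square integrable derivatives as well. Hence square integrability, which the energy balance provides at the dampers, spreads by induction. Under pervasive damping it reaches the whole deviation from equilibrium. The energy of this deviation is then integrable and nonincreasing, and so tends to zero. The prerequisites are calculus, real linear algebra without eigenvalues, and the existence and uniqueness of solutions of $\dot x=Ax$.

The ingredients have precedents. The matrices in our induction are those produced by repeated differentiation in \cite{SM}. Bounding the time integral of the energy by the energies of time derivatives of the solution is the method of Alabau, Cannarsa and Komornik \cite{ACK} for indirectly damped evolution equations. Passing from square integrable outputs to stability by observability is classical, see e.g.\ \cite{Willems}. Our contribution is to combine these ideas in the proof of Section \ref{sec:analysis}. Section \ref{sec:individual} is a supplement on individual initial states.

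\section{From the graph to the damping condition}

A small example to keep in mind consists of three masses $m_1,m_2,m_3$, with a spring of constant $k_1$ between masses $1$ and $2$, a spring of constant $k_2$ between masses $2$ and $3$, and one damper between masses $1$ and $3$. The question is whether this damper also stops the oscillations of mass $2$, to which it is not attached.

\subsection{The equations of motion}

We use the model of \cite{SM}. A finite directed graph has $N$ vertices, which carry the masses, and each of its edges is a spring or a damper. Let $B_s$ and $B_d$ be the incidence matrices of the spring edges and the damper edges, and let $\one\in\mR^N$ be the vector of ones.

\begin{assumption}\label{ass}
The graph formed by the springs and dampers together is connected, that is, $\ker B_s^T\cap\ker B_d^T=\spa\one$.
\end{assumption}

This assumption is in force throughout. The state $x=(q,p)$ consists of the elongations $q$ of the springs and the momenta $p$ of the masses. The spring constants, the reciprocal masses and the damping constants form positive diagonal\footnote{Only symmetry and positive definiteness will be used.} matrices $K$, $G$ and $R$. With $v:=Gp$ the vector of \textit{velocities}, the dynamics is
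\begin{equation}\label{sys}
\dot q=B_s^Tv,\qquad \dot p=-B_sKq-B_dRB_d^Tv.
\end{equation}
The Hamiltonian is $H(x)=\frac12\langle x,x\rangle$, where
\[
\langle (q,p),(q',p')\rangle:=q^TKq'+p^TGp'.
\]
Orthogonality of states always refers to this inner product. In $\frac{d}{dt}H=q^TK\dot q+v^T\dot p$ the spring terms cancel, which leaves the \textit{energy balance}
\begin{equation}\label{energy}
\frac{d}{dt}H(x)=-(B_d^Tv)^TR\,(B_d^Tv)\leq 0.
\end{equation}
Since $\one^TB_s=0$ and $\one^TB_d=0$, the right-hand side of (\ref{sys}) lies in
\[
\cW:=\im B_s^T\times\ker\one^T.
\]
Thus the solution starting at $x_0$ stays in the affine space $x_0+\cW$, which is denoted by $\mathcal{A}_{(q_0,p_0)}$ in \cite{SM}.

\subsection{Pervasive damping}

Let $L_s:=B_sKB_s^T$ be the spring Laplacian, and put
\[
C_k:=B_d^T(GL_s)^k\quad(k\geq0),\qquad \cU:=\bigcap_{k\geq0}\ker C_k.
\]
A vector lies in $\cU$ exactly when all its iterates under $GL_s$ lie in $\ker B_d^T$. Hence $\cU$ is the \textit{largest $GL_s$-invariant subspace contained in $\ker B_d^T$}. It contains $\one$.

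\begin{definition}
The damping is pervasive if $\cU=\spa\one$.
\end{definition}

In the example, with $\alpha=k_1/m_1$ and $\beta=k_2/m_3$, we have
\[
C_0v=v_1-v_3,\qquad C_1v=\beta(v_1-v_3)+(\alpha-\beta)(v_1-v_2).
\]
So the damping is pervasive if $\alpha\neq\beta$, while $\cU=\{v\mid v_1=v_3\}$ if $\alpha=\beta$.

\section{Convergence analysis}\label{sec:analysis}

\subsection{Equilibria}

\begin{proposition}\label{prop:eq}
The set of equilibria of (\ref{sys}) is
\[
\cE=\{(q,p)\mid B_sKq=0,\ Gp\in\spa\one\}=\cW^\perp.
\]
\end{proposition}
\noindent\textbf{Proof.}
At an equilibrium $B_s^Tv=0$ by (\ref{sys}) and $B_d^Tv=0$ by (\ref{energy}). Hence $v\in\spa\one$, and $\dot p=0$ gives $B_sKq=0$. Conversely, these two conditions make the right-hand side of (\ref{sys}) vanish. They say that $Kq$ annihilates $\im B_s^T$ and $Gp$ annihilates $\ker\one^T$, that is, $x\in\cW^\perp$. \qed

\subsection{Spreading of the damping}

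We write $f\in L^2$ if $\int_0^\infty|f(t)|^2dt<\infty$. The following lemma is the heart of the proof. It does not assume pervasive damping.

\begin{lemma}\label{lem:spread}
Along every solution of (\ref{sys}), $C_kv\in L^2$ for all $k\geq0$.
\end{lemma}
\noindent\textbf{Proof.}
We use induction on $k$, for all solutions at once. For $k=0$, integrate (\ref{energy}) and use $H\geq0$ and $R>0$. Next, differentiate the second equation of (\ref{sys}) and multiply by $C_kG$ to obtain
\begin{equation}\label{recursion}
C_{k+1}v=-C_k\ddot v-(C_kGB_dR)\,C_0\dot v.
\end{equation}
The system is linear and time-invariant, so $\dot x$ and $\ddot x$ are solutions too, with velocities $\dot v$ and $\ddot v$. Thus $C_k\ddot v\in L^2$ by the induction hypothesis and $C_0\dot v\in L^2$ by the case $k=0$. Hence $C_{k+1}v\in L^2$. \qed

\subsection{The stability theorem}

We can now prove \cite[Theorem 4.4]{SM}.

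\begin{theorem}\label{thm}
Consider (\ref{sys}) with positive diagonal $K,G,R$, under Assumption \ref{ass}.
\begin{itemize}
\item[(i)] For every $x_0=(q_0,p_0)$ the space $x_0+\cW$ contains exactly one equilibrium $x_\infty=(q_\infty,p_\infty)$. It is determined by
\begin{equation}\label{limit}
\begin{array}{ll}
q_0-q_\infty\in\im B_s^T,\quad & B_sKq_\infty=0,\\[1mm]
\one^Tp_\infty=\one^Tp_0, & Gp_\infty\in\spa\one.
\end{array}
\end{equation}
\item[(ii)] The damping is pervasive if and only if, for every $x_0$, the solution starting at $x_0$ converges to $x_\infty$.
\end{itemize}
\end{theorem}
\noindent\textbf{Proof.}
(i) Since $\cE=\cW^\perp$, the only point of $\cE\cap(x_0+\cW)$ is the orthogonal projection of $x_0$ onto $\cE$. The conditions (\ref{limit}) spell out $x_0-x_\infty\in\cW$ and $x_\infty\in\cE$.

(ii) The difference $x(t)-x_\infty$ is a solution in $\cW$, and solutions in $\cW$ have $x_\infty=0$. So we must show that $\cU=\spa\one$ if and only if all solutions in $\cW$ tend to zero.

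Let $\cU=\spa\one$. By (\ref{sys}), the components of $C_kv$ and $C_k\dot v$, $k\geq0$, are linear functions of the state. Suppose that they all vanish at a point $x\in\cW$. Then $v,\dot v\in\spa\one$, while $\one^Tp=\one^T\dot p=0$, so that
\begin{equation}\label{zero}
p^TGp=p^Tv=0,\qquad \dot p^TG\dot p=\dot p^T\dot v=0.
\end{equation}
Hence $p=\dot p=0$ and $\dot q=B_s^TGp=0$, which gives $x\in\cE\cap\cW=\{0\}$. These linear functions therefore span the dual of $\cW$: on $\cW$, each coordinate of $x$ is a finite linear combination of them. Lemma \ref{lem:spread}, applied to the solutions $x$ and $\dot x$, now shows that every solution in $\cW$ belongs to $L^2$. Its energy is thus integrable, nonnegative and nonincreasing. So $H(x(t))\to0$, that is, $x(t)\to0$.

Let $\cU\neq\spa\one$. Then $\dim\cU\geq2$, so there is a nonzero $w\in\cU$ with $\one^TG^{-1}w=0$. Since $\cU$ is $GL_s$-invariant, we can solve $\ddot u=-GL_su$ \textit{within} $\cU$, with $u(0)=0$ and $\dot u(0)=w$. Then $B_d^T\dot u=0$, and substitution shows that
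\begin{equation}\label{lossless}
z(t):=\bigl(B_s^Tu(t),\,G^{-1}\dot u(t)\bigr)
\end{equation}
solves (\ref{sys}), with velocity $\dot u$. It starts at the nonzero point $(0,G^{-1}w)$ of $\cW$, and its energy is constant by (\ref{energy}). Hence it does not tend to zero. \qed

\begin{remark}
The proof in \cite{SM} differentiates the identity $B_d^Tv=0$. This identity is available only on the limit set, which is why LaSalle's principle is needed there. The property $B_d^Tv\in L^2$ survives differentiation just as well, and it holds along the trajectories themselves.

The modal method can also be adapted to $\cW$, and is short once its tools are granted. It requires complexification, the theorem that eigenvalues in the open left half-plane imply decay (usually proved through a triangular or Jordan form), and, for the converse, the extraction of an eigenvector from $\cU$. Here (\ref{recursion}) and (\ref{lossless}) take the place of all three. Like the modal method, and unlike LaSalle's principle, our argument depends on linearity.
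\end{remark}

\begin{remark}
Under pervasive damping the convergence is exponential, by a standard argument, cf.\ \cite{Datko}. On $\cW$ the integral $\int_0^\infty H(x(t))dt$ is a finite quadratic form in $x_0$, hence at most $cH(x_0)$ for some $c>0$. Monotonicity gives $tH(x(t))\leq cH(x_0)$. So the energy of a solution in $\cW$ is at least halved on every time interval of length $2c$.
\end{remark}

\section{Convergence from a given initial state}\label{sec:individual}

In the wording of \cite{SM} the quantifier over initial states stands in front of the equivalence. It has to be understood as in Theorem \ref{thm}(ii), because a trajectory starting at an equilibrium converges whatever the damping is. The exact criterion for a single initial state follows from the same proof.

\begin{proposition}
Under the assumptions of Theorem \ref{thm}, the solution starting at $x_0=(q_0,p_0)$ converges to $x_\infty$ if and only if
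\begin{equation}\label{single}
w^TB_sKq_0=0\quad\mbox{and}\quad w^T(p_0-p_\infty)=0\qquad\mbox{for all }w\in\cU.
\end{equation}
\end{proposition}
\noindent\textbf{Proof.}
Since $B_sKq_\infty=0$, we may subtract $x_\infty$ and assume $x_0\in\cW$. Then (\ref{single}) says that $x_0$ is orthogonal to
\[
\cZ:=B_s^T\cU\times G^{-1}\cU.
\]
Consider the solutions $z$ of the form (\ref{lossless}), where now $u$ is any solution of $\ddot u=-GL_su$ in $\cU$. They have constant energy, and at each fixed time their values fill $\cZ$. For any solution $x$, the solutions $x+z$ and $x$ have the same velocities across the dampers. By (\ref{energy}),
\[
\langle x,z\rangle=H(x+z)-H(x)-H(z)
\]
is therefore constant in time. It follows that $\cZ^\perp$ is invariant and, since $z$ is bounded, that $x(t)\to0$ implies $x_0\in\cZ^\perp$.

Conversely, at a point $x$ of the invariant subspace $\cW\cap\cZ^\perp$ both $p$ and $\dot p$ annihilate $\cU$. So $v,\dot v\in\cU$ again implies (\ref{zero}), and hence $x=0$. The components of $C_kv$ and $C_k\dot v$ thus span the dual of $\cW\cap\cZ^\perp$. By Lemma \ref{lem:spread} every solution in this subspace belongs to $L^2$, and it tends to zero as before. \qed

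\medskip
In the example with $\alpha=\beta$, condition (\ref{single}) means that mass $2$ initially experiences no net spring force and has the velocity of the center of mass.

\section{Conclusions}

For linear mass-spring-damper systems on finite connected graphs, the pervasive damping theorem comes down to three observations. The equilibrium is an orthogonal projection of the initial state. Square integrability spreads from the dampers by the recursion (\ref{recursion}). Motions within $\cU$ lose no energy. The recursion also gives a literal meaning to the description in \cite{SM} of pervasive damping as an influence that spreads through the network: each induction step carries it across one more layer of springs.

\begin{thebibliography}{10}

\bibitem{ACK}
F.~Alabau, P.~Cannarsa, V.~Komornik.
\newblock Indirect internal stabilization of weakly coupled evolution equations.
\newblock {\em J. Evolution Equations}, 2:127--150, 2002.

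\bibitem{BB}
D.S. Bernstein, S.P. Bhat.
\newblock Lyapunov stability, semistability, and asymptotic stability of matrix second-order systems.
\newblock {\em ASME J. Vibration and Acoustics}, 117(B):145--153, 1995.

\bibitem{Datko}
R.~Datko.
\newblock Extending a theorem of A.M. Liapunov to Hilbert space.
\newblock {\em J. Math. Anal. Appl.}, 32:610--616, 1970.

\bibitem{GS}
A.~Gholami, X.A. Sun.
\newblock The impact of damping in second-order dynamical systems with applications to power grid stability.
\newblock arXiv:2010.06662, 2020.

\bibitem{K1}
F.~Koerts, M.~B\"urger, A.J. van~der Schaft, C.~De~Persis.
\newblock Stability analysis of networked systems containing damped and undamped nodes.
\newblock arXiv:1603.03477, 2016.

\bibitem{K2}
F.~Koerts, M.~B\"urger, A.J. van~der Schaft, C.~De~Persis.
\newblock Topological and graph-coloring conditions on the parameter-independent stability of second-order networked systems.
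\newblock arXiv:1709.02629, 2017.

\bibitem{Moran}
T.J. Moran.
\newblock A simple alternative to the Routh-Hurwitz criterion for symmetric systems.
\newblock {\em ASME J. Applied Mechanics}, 37:1168--1170, 1970.

\bibitem{SM}
A.J. van~der Schaft, B.M. Maschke.
\newblock Port-Hamiltonian systems on graphs.
\newblock {\em SIAM J. Control Optim.}, 51(2):906--937, 2013.
\newblock Numbering refers to arXiv:1107.2006, version of August 25, 2012.

\bibitem{WS}
J.A. Walker, W.E. Schmitendorf.
\newblock A simple test for asymptotic stability in partially dissipative symmetric systems.
\newblock {\em ASME J. Applied Mechanics}, 40:1120--1121, 1973.

\bibitem{Willems}
J.C. Willems.
\newblock The generation of Lyapunov functions for input-output stable systems.
\newblock {\em SIAM J. Control}, 9(1):105--134, 1971.

\end{thebibliography}

\end{document}
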